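# Constant-Size Transformers Can Solve In-Context Gaussian Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Li, Kulick and Tang (2026) constructed a single-head softmax transformer that approximates Gaussian kernel ridge regression (KRR) on $N$ examples to accuracy $\epsilon$, with depth $O(\log(1/\epsilon))$ and MLP width $O(\sqrt{N/\epsilon})$. When the unnormalized ridge parameter is fixed, their depth bound becomes $O(N\log(N/\epsilon))$. We show that the same architecture can solve the problem at a size that does not grow. For $d$-dimensional inputs and all sufficiently large $N$, depth $O(d)$, MLP width $2$ and embedding dimension $2d+O(1)$ achieve any inverse-polynomial accuracy, even with inverse-polynomial regularization. The construction uses the context tokens as parallel processors and raises a small matrix to a large power in a bounded number of blocks. We also give two constructions valid for every $N$ and $\epsilon$. For fixed dimension and normalized regularization, the first has depth $O(\log\log(1/\epsilon))$ and polylogarithmic width. The second has MLP width $6$ and reduces the dependence of depth on the condition number to its square root, in every dimension.

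## 1. Introduction

In in-context learning (ICL), a transformer with frozen weights reads labeled examples and predicts the label of a query. Constructive accounts of ICL usually assign one step of an iterative solver to each block. The depth of the network then inherits the iteration count of the solver.

For Gaussian KRR with standard softmax attention, the best guarantee we know is of this kind. Yan et al. (2026) implement preconditioned Richardson iteration, using attention for kernel products and wide ReLU layers for scalar arithmetic. Their network grows with the accuracy, the prompt length and the condition number. We ask whether this growth is required by the architecture.

The table summarizes our answer. Here $\lambda=\lambda_0N$ is the ridge parameter and $D$ is the embedding dimension.

| | Depth, $\lambda_0$ fixed | Depth, $\lambda$ fixed | MLP width | $D$ |
|---|---|---|---|---|
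| Yan et al. | $O(\log\frac1\epsilon)$ | $O(N\log\frac N\epsilon)$ | $O(\sqrt{N/\epsilon})$, resp. $O(N^{11/4}/\sqrt\epsilon)$ | $d+11$ |
| Thm. 1(a): large $N$, $\epsilon\ge N^{-O(1)}$ | $O(d)$ | $O(d)$ | $2$ | $2d+O(1)$ |
| Thm. 1(b): all $N,\epsilon$; fixed $d$ | $O(\log\log\frac1\epsilon)$ | n/a | $\mathrm{polylog}\frac1\epsilon$ | $\mathrm{polylog}\frac1\epsilon$ |
| Thm. 1(c): all $N,\epsilon,d$ | $O(\log\frac1\epsilon)$ | $O(\sqrt N\log\frac N\epsilon)$ | $6$ | $d+11$ |

This paper makes three contributions.

- **In-context KRR at constant size** (Theorem 1(a)). The number of parameters depends only on $d$. The guarantee holds for every bounded prompt, and for fixed $\lambda_0$ the weights are polynomial in $N$.
- **Improvements for every prompt length** (Theorem 1(b),(c)). For fixed $d$ and $\lambda_0$, the dependence on $\epsilon$ improves exponentially in depth and MLP width together. A separate construction keeps the earlier input encoding exactly and has constant MLP width.
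- **Matrix powering by softmax attention** (Lemmas 5 and 7). Given enough tokens, a bounded number of single-head blocks approximates the $k$-th power of a matrix, however large $k$ is.

## 2. Related work

**Algorithmic constructions for ICL.** Bai et al. (2023) implement gradient descent for linear ridge regression. Fu et al. (2024) and Giannou et al. (2024) implement Newton-type matrix inversion, whose iteration count is doubly logarithmic in the accuracy. Part (b) of our theorem uses the same doubling principle. For local polynomial regression at inverse-polynomial accuracy, Ching et al. (2026) use $\Theta(\log N)$ linear-attention blocks or $\Theta(\log^2N)$ softmax blocks. Seo and Kim (2026) use logarithmic depth and polynomial width in a manifold setting.

**Kernel regression with attention.** Cheng et al. (2024) identify kernelized attention with functional gradient descent. Kang et al. (2026) implement Richardson iteration with modified attention layers, and find that the depth this solver needs grows essentially linearly in $N$. The closest work is Yan et al. (2026), from which we take the architecture, the input encoding and the dummy token.

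**Transformers as parallel machines.** Liu et al. (2023) show that shallow transformers can shortcut sequential computations. Sanford et al. (2024) treat tokens as processors, and Merrill and Sabharwal (2025) enumerate tuples of indices on padding tokens. Our token programs follow the style of RASP (Weiss et al., 2021).

Several other ingredients are known:

- suppressing the softmax denominator with a large logit (Giannou et al., 2023);
- multiplying by finite differences (Lin et al., 2017);
- recovering positions from a causal mask (Kazemnejad et al., 2023);
- exponentially convergent trapezoidal rules (Trefethen and Weideman, 2014);
- reducing depth by recursively enumerating paths (Nepomnjaščiĭ, 1970).

Our contribution is to combine them with the low numerical rank of the Gaussian kernel, under explicit error control. The rank is so low that a long prompt already contains enough tokens to solve the kernel system in bounded depth.

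## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for Euclidean and operator norms. The letter $C$ denotes absolute constants, which may differ between occurrences.

### 3.1 Transformers

We use the model of Yan et al. (2026), with exact real arithmetic.

**Definition 1 (Attention layer).** A single-head layer has matrices $W_Q,W_K,W_V\in\mathbb R^{D\times D}$ and a fixed mask, which specifies the set $\mathcal M_i$ of tokens visible to token $i$. It performs
$$z_i\leftarrow z_i+\frac{\sum_{j\in\mathcal M_i}e^{\langle W_Qz_i,W_Kz_j\rangle}W_Vz_j}{\sum_{j\in\mathcal M_i}e^{\langle W_Qz_i,W_Kz_j\rangle}}.$$

**Definition 2 (MLP layer and transformer).** An MLP layer of width $W$ performs $z_i\leftarrow z_i+W_{\rm out}\mathrm{ReLU}(W_{\rm in}z_i)$ with $W$ hidden units. A block is an attention layer followed by an MLP layer. Either may have zero weights. A transformer of depth $L$ is a composition of $L$ blocks.

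Each mask we use is either causal or determined by token type (dummy, example or test).

### 3.2 In-context learning for kernel ridge regression

Let $\mathcal K(x,x')=\exp(-\|x-x'\|^2/(2v^2))$. Given examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[N]$ and a query $x_{N+1}$, put $K_{ij}=\mathcal K(x_i,x_j)$ and $\mathbf k_i=\mathcal K(x_i,x_{N+1})$. The KRR prediction is
$$f^*=\mathbf k^\top(K+\lambda_0NI)^{-1}y.\tag{1}$$

The input tokens are
$$z_j=[x_j;\,y_j;\,0;\,\|x_j\|^2;\,\mathbf 0_{D-d-6};\,s_j;\,t_j;\,1],\qquad 0\le j\le N+1.$$
Here $x_0=0$ and $y_0=y_{N+1}=0$. The bits $s_j$ and $t_j$ mark the dummy token $j=0$ and the test token $j=N+1$. The readout is coordinate $d+1$ of the test token. For $D=d+11$ this is the encoding of Yan et al., and a larger $D$ only adds zeros.

## 4. Main Result: An End-to-End Construction of Constant Size

**Assumptions.** A prompt is *admissible* if $\|x_i\|\le B_x$ and $|y_i|\le B_y$ for all $i$. Let $B=B_x/v$, $\lambda_0\in(0,1]$ and $\epsilon\in(0,1)$. A transformer is *$\epsilon$-accurate* if its readout is within $B_y\epsilon$ of $f^*$ on every admissible prompt. As in the earlier work, its weights may depend on $N$ and on these parameters. Set
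$$\ell=\log\frac{16}{\lambda_0^2\epsilon}.$$
A diagonal rescaling of coordinates can be absorbed into the weights, so we take $v=B_y=1$ from now on.

**Theorem 1 (Informal).** *There are $\epsilon$-accurate single-head transformers of the following sizes.*

*(a) Fix $d$, $B$ and $a>0$. For all sufficiently large $N$ and all $\lambda_0,\epsilon$ with $\lambda_0\epsilon\ge N^{-a}$: depth at most $Cd$, MLP width $2$, and $D\le 2d+C$. The weights are at most $\exp((\log N)^{O(d)})$, and can be taken polynomial in $N$ if $\lambda_0$ is fixed.*

*(b) Fix $d$, $B$ and $\lambda_0$. For every $N$ and $\epsilon$: depth $O(\log\ell)$, with MLP width and $D$ polynomial in $\ell$, uniformly in $N$.*

*(c) For every $N,d,B,\lambda_0,\epsilon$: depth at most $C\ell/\sqrt{\lambda_0}$, MLP width $6$, and $D=d+11$.*

Theorem 8 in Appendix C.6 is the formal statement. It gives a full trade-off between depth and prompt length.

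The construction for (a) has three phases. The *read-in phase* reduces (1) to a linear system of size $r=\mathrm{polylog}(N)$, stored one entry per token. The *iteration phase* solves it by matrix powering. The *read-out phase* forms the prediction.

**Algorithm–architecture correspondence.** Give the dummy token score $\log\Theta$ and value $0$. Give each token $j\in J$ score $a_{ij}$ and value $\Theta v_j$. The head returns
$$\frac{\Theta}{\Theta+\sum_{j\in J}e^{a_{ij}}}\;\sum_{j\in J}e^{a_{ij}}v_j.\tag{2}$$
For large $\Theta$ the prefactor is close to $1$. Attention then supplies kernel sums, exponentials, products and table lookups. Greater accuracy requires larger weights but no additional neurons.

**Scaling of depth and width.** A positive $Q\times Q$ matrix satisfies
$$(Y^k)_{ab}=\sum_{w_0=a,\;w_1,\dots,w_{k-1},\;w_k=b}\exp\Big(\sum_{\tau<k}\log Y_{w_\tau w_{\tau+1}}\Big).\tag{3}$$
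With one token for each edge of each path, a bounded number of blocks evaluates (3). This takes $kQ^{k+1}$ tokens, which is $N^{o(1)}$ when $Q=\mathrm{polylog}(N)$ and $k\approx\sqrt{\log N}$. Three such stages perform $k^3\gg\log N$ Richardson steps, enough for fixed $\lambda_0$.

**Variation of the regularization parameter.** For $\lambda_0=\lambda/N$, Richardson iteration needs too many steps even after this compression. We instead express the prediction as a ratio of determinants. Each determinant is obtained from a matrix power whose exponent is at most $kr$, whatever the condition number.

## 5. Discussion

Growth of depth with context length is not forced by the softmax architecture in fixed dimension. At inverse-polynomial accuracy and regularization, bounded size suffices for all $N$, since part (c) covers the finitely many lengths excluded from part (a).

These results concern expressivity, and we do not claim that training finds the constructions. The length threshold in (a) is large and depends on $d$. The constructions also use large weights and cancellation, and (a) and (b) combine causal and non-causal layers. We do not know whether bounded size is possible when $1/\epsilon$ is exponentially large in $N$, or whether the factor $d$ in the depth is necessary.

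## Appendix A. Error Analysis of the Underlying Solvers

Put $\bar K=K/N$, $\bar y=y/\sqrt N$ and $\bar{\mathbf k}=\mathbf k/\sqrt N$. Then
$$f^*=\bar{\mathbf k}^\top(\bar K+\lambda_0I)^{-1}\bar y,\qquad 0\preceq\bar K\preceq I,\qquad\|\bar y\|,\|\bar{\mathbf k}\|\le1.\tag{4}$$

We first reduce the size of this system. Define
$$g=\lceil\sqrt{\ell+\log d}\,\rceil,\qquad J=g(g+\lceil B\rceil),\qquad r=(2J+1)^d.\tag{5}$$
Note that $r\ge\max\{\ell,d,B\}$. Let $u_0,\dots,u_{r-1}$ enumerate the grid $\{j/g:|j|\le J\}^d$ lexicographically. Define $\phi:\mathbb R^d\to\mathbb R^r$ by
$$\phi_a(x)=\big(2/(\pi g^2)\big)^{d/4}e^{-\|x-u_a\|^2},$$
and set
$$G=\frac1N\sum_{i=1}^N\phi(x_i)\phi(x_i)^\top,\qquad \mathbf b=\frac1N\sum_{i=1}^Ny_i\phi(x_i),\qquad\varphi=\phi(x_{N+1}).$$

**Lemma 2 (Reduced system).** *We have $0\preceq G\preceq2I$ and $\|\mathbf b\|,\|\varphi\|\le\sqrt2$. The number $\tilde f=\varphi^\top(G+\lambda_0I)^{-1}\mathbf b$ satisfies $|\tilde f-f^*|\le\epsilon/4$.*

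*Proof.* Let $\|x\|,\|x'\|\le B$ and $\mu=(x+x')/2$. Completing the square gives
$$\langle\phi(x),\phi(x')\rangle=\mathcal K(x,x')\prod_{l=1}^dS(\mu_l),\qquad S(t)=\frac{\sqrt{2/\pi}}g\sum_{|j|\le J}e^{-2(j/g-t)^2}.$$
By Poisson summation, the corresponding sum over all $j\in\mathbb Z$ differs from $1$ by at most $2\sum_{j\ge1}e^{-\pi^2g^2j^2/2}\le e^{-2g^2}$. For $|t|\le B$, the omitted terms total at most $2\sqrt{2/\pi}\int_g^\infty e^{-2u^2}du\le e^{-2g^2}$. Thus $|S(t)-1|\le e^{-g^2}\le e^{-\ell}/d$, and
$$|\langle\phi(x),\phi(x')\rangle-\mathcal K(x,x')|\le\zeta:=2e^{-\ell}=\lambda_0^2\epsilon/8.$$
In particular $\|\phi(x)\|^2\le2$, which gives the norm bounds.

By the identity $(\Phi^\top\Phi+\lambda_0I)^{-1}\Phi^\top=\Phi^\top(\Phi\Phi^\top+\lambda_0I)^{-1}$, the number $\tilde f$ is (4) for the positive semidefinite kernel $\langle\phi(x),\phi(x')\rangle$. This change of kernel moves $\bar K$ and $\bar{\mathbf k}$ by at most $\zeta$ in norm. The resolvent identity gives $|\tilde f-f^*|\le\zeta/\lambda_0+\zeta/\lambda_0^2\le\epsilon/4$. ∎

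**Lemma 3 (Richardson iteration as a matrix power).** *Let $G,\mathbf b,\varphi$ be any triple with $0\preceq G\preceq2I$ and $\|\mathbf b\|,\|\varphi\|\le\sqrt2$. Put*
$$S=I-\frac{G+\lambda_0I}3,\qquad M=\begin{pmatrix}S&\lambda_0\mathbf b/3\\0&1\end{pmatrix}.$$
*Then $\|M^j\|\le3$ for all $j\ge0$. Suppose $j\ge3\ell/\lambda_0$ and $\|X-M^j\|\le\lambda_0\epsilon/8$. If $\mathbf u$ is the last column of $X$ without its last entry, then*
$$|\varphi^\top\mathbf u/\lambda_0-\varphi^\top(G+\lambda_0I)^{-1}\mathbf b|\le\epsilon/2.$$

*Proof.* With $\theta=(G+\lambda_0I)^{-1}\mathbf b$, summing a geometric series gives
$$M^j=\begin{pmatrix}S^j&\lambda_0(I-S^j)\theta\\0&1\end{pmatrix}.$$
We have $0\preceq S\preceq(1-\lambda_0/3)I$ and $\|\lambda_0\theta\|\le\sqrt2$. Hence $\|M^j\|\le1+\sqrt2$, and the error is at most $\sqrt2\epsilon/8+2e^{-\ell}/\lambda_0\le\epsilon/2$. ∎

The next lemma analyzes the heavy-ball method (Polyak, 1964) in the presence of the prefactor in (2).

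**Lemma 4 (Perturbed heavy-ball iteration).** *Let $\zeta=\lambda_0^2\epsilon/6$ and $E_1,\dots,E_{N+1}\in[1-\zeta,1]$. Put $E=\mathrm{diag}(E_1,\dots,E_N)$ and*
$$A=E\bar K+\lambda_0I,\qquad\rho=\frac{2-\sqrt{\lambda_0}}{2+\sqrt{\lambda_0}},\qquad\alpha=\frac4{(2+\sqrt{\lambda_0})^2}.$$
*Starting from $w^{(-1)}=w^{(0)}=0$, iterate*
$$w^{(j+1)}=w^{(j)}+\rho^2(w^{(j)}-w^{(j-1)})+\alpha(y-Aw^{(j)}).$$
*If $j\ge2\lambda_0^{-1/2}\log(32\lambda_0^{-3/2}/\epsilon)$, then $|E_{N+1}\mathbf k^\top w^{(j)}/N-f^*|\le\epsilon$.*

*Proof.* The matrix $E^{-1/2}AE^{1/2}$ is symmetric with spectrum in $[\lambda_0,4]$. So $\|F(A)\|\le2\sup_{[\lambda_0,4]}|F|$ for any function $F$. In particular, $w_E=A^{-1}y$ has norm at most $2\sqrt N/\lambda_0$.

We have $w^{(j)}-w_E=-P_j(A)w_E$, where $P_{-1}=P_0=1$ and
$$P_{j+1}(z)=(1+\rho^2-\alpha z)P_j(z)-\rho^2P_{j-1}(z).$$
For $z\in[\lambda_0,4]$ we can write $1+\rho^2-\alpha z=2\rho t$ with $|t|\le1$. Then $P_j(z)=\rho^j(U_j(t)-\rho U_{j-1}(t))$, where $U_j$ is the Chebyshev polynomial of the second kind. Since $|U_j(t)|\le j+1$ and $\rho\le e^{-\sqrt{\lambda_0}}$,
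$$|P_j(z)|\le(2j+1)e^{-j\sqrt{\lambda_0}}\le4\lambda_0^{-1/2}e^{-j\sqrt{\lambda_0}/2}.$$

Let $w^\circ=(\bar K+\lambda_0I)^{-1}y$. From $(\bar K+\lambda_0I)(w_E-w^\circ)=(I-E)\bar Kw_E$ we get $\|w_E-w^\circ\|\le2\zeta\sqrt N/\lambda_0^2$. Also $f^*=\mathbf k^\top w^\circ/N$ and $|f^*|\le1/\lambda_0$. The total error is therefore at most
$$\zeta|f^*|+\frac{\|w^{(j)}-w^\circ\|}{\sqrt N}\le\frac{3\zeta}{\lambda_0^2}+16\lambda_0^{-3/2}e^{-j\sqrt{\lambda_0}/2}\le\epsilon.\qquad∎$$

We also use one published result.

**Theorem (Bird, 2011).** *For a $\nu\times\nu$ matrix $X$, let $\mu(X)$ agree with $X$ above the diagonal, vanish below it, and have diagonal entries $\mu(X)_{ii}=-\sum_{j>i}X_{jj}$. Let $F_A(X)=\mu(X)A$. Then the top-left entry of $F_A^{\nu-1}(A)$ is $(-1)^{\nu-1}\det A$.*

The map $F_A$ is linear in $X$. Its $\nu^2\times\nu^2$ matrix is
$$(M_A)_{(i,j),(i',j')}=\mathbf 1\{i'=i<j'\}A_{j'j}-\mathbf 1\{i'=j'>i\}A_{ij}.\tag{6}$$

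## Appendix B. Approximation Power of Softmax Attention

### B.1 Token programs

Let $\xi_i$ be $z_i$ with the two coordinates $s_i$ and $1$ replaced by the single coordinate $c_i=1-s_i$. Then $\xi_i$ is linear in $z_i$, and $\xi_0=0$. We call its coordinates *registers*. The registers $c$ and $t$ are never written.

A *token program of width $W\ge2$* is a sequence of the following instructions. Each is executed exactly and simultaneously at all $i\in[N+1]$.

- **(I1) Local map.** $\xi_i\leftarrow\xi_i+U\,\mathrm{ReLU}(U'\xi_i)$, with at most $W$ hidden units.
- **(I2) Exponential sum.** $\xi_i\leftarrow\xi_i+\sum_{j\in J_i}\exp(\xi_i^\top\Omega\xi_j)V\xi_j$. The instruction specifies one of the rules $J_i=[N+1]$, $[N]$, $\{N+1\}$ or $[i]$.
- **(I3) Product.** $u_i\leftarrow a_ib_i$, for registers $u,a,b$.
- **(I4) Keyed sum.** $u_i\leftarrow\sum_{j\in[N+1]:\,\kappa_j=\chi_i}a_j$. The key register $\kappa$ and query register $\chi$ must hold integers.

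Since $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$, two hidden units can overwrite a register with any linear combination of registers. Instruction (I2) with $J_i=\{N+1\}$, exponent $a_ic_j$ and value $c_j$ computes $e^{a_i}$.

A program is *$R$-bounded* if $R\ge\max\{N+2,D,W\}$ and, on every admissible prompt, all its coefficients, register values and exponentials in (I2) are at most $R$ in absolute value.

**Lemma 5 (Simulation).** *Let $\eta\in(0,1)$. For any $R$-bounded program with $T$ instructions and width $W$, there is a single-head transformer that reproduces every final register to within $\eta$ on every admissible prompt. It has at most $CT$ blocks, MLP width $W$, at most $C$ additional coordinates, and weights at most $(R^T/\eta)^C$.*

*Proof.* The additional coordinates are scratch registers. They are reset exactly to zero after each instruction. All MLPs and value maps read only registers, and token $0$ attends only to itself. Hence token $0$ never changes.

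Fix $\delta\in(0,1)$. For each instruction we build a module with at most $C$ blocks and weights at most $(R/\delta)^C$ that has the following property:

$(\ast)$ If all incoming registers have error at most $\Delta\le\min\{\sqrt\delta,R^{-7}\}$, then all outgoing registers have error at most $R^{C_1}\Delta+\delta$.

Here $C_1$ is absolute. Note that incoming values are at most $2R$ in absolute value.

*(I1)* is an MLP layer, and it is $R^C$-Lipschitz.

*(I2).* Let token $i$ see $\{0\}\cup J_i$. Use score $\xi_i^\top\Omega\xi_j+s_j\log\Theta$ and value $\Theta V\xi_j$. The score is bilinear in $(z_i,z_j)$, so Definition 1 allows it. The incoming error changes each exponent by at most $3D^2R^2\Delta\le R^5\Delta\le1$. Each exponential is therefore at most $3R$, and the unnormalized sum changes by at most $R^C\Delta$. By (2), normalization adds an error of at most $R^C/\Theta$. Take $\Theta=R^C/\delta$.

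*(I3).* For $|a|,|b|\le2R$ and $0<\gamma\le1/(4R)$,
$$\big|\gamma^{-2}\big(e^{\gamma(a+b)}-e^{\gamma a}-e^{\gamma b}+1\big)-ab\big|\le C\gamma R^3.$$
Take $\gamma=\delta/(CR^3)$ so that this error is at most $\delta/2$. Using (2), compute the three exponentials of the incoming values to within $\gamma^2\delta/6$. This gives the product of the incoming values to within $\delta$. That product is within $3R\Delta$ of the exact one.

*(I4).* Denote incoming values by hats, and let $\beta=4\log(4R^2/\delta)$. Use the product module to compute $\hat\kappa_i^2$ and $\hat\chi_i^2$ to accuracy $(\delta/R)^C$. Once the squares are stored, the exponent below is bilinear. So (2) evaluates
$$\sum_{j\in[N+1]}e^{-\beta(\hat\chi_i-\hat\kappa_j)^2}\hat a_j$$
to within $\delta/2$. If $\kappa_j\ne\chi_i$, then $|\hat\chi_i-\hat\kappa_j|\ge1/2$. These terms total at most $2R^2e^{-\beta/4}=\delta/2$. If $\kappa_j=\chi_i$, the weight lies in $[1-4\beta\Delta^2,1]$. Since $\beta\Delta\le\beta\sqrt\delta\le8R$, property $(\ast)$ follows.

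Finally take $\delta=\eta^2R^{-2(C_1+7)T}$. By induction, the error after $j\le T$ instructions is at most $\delta R^{C_1j}\le\sqrt\delta\,\eta R^{-7}$. Thus $(\ast)$ applies at every step, and the final error is at most $\eta$. ∎

The following operations take at most $C$ instructions of width $2$.

- *Prefix sums and addresses.* Use (I2) with $\Omega=0$ and $J_i=[i]$. Summing $c_j$ gives $i$, and hence the *address* $p_i=i-1\in\{0,\dots,N\}$.
- *Fetching.* A keyed sum with keys $p_j$ reads a register at any computed address.
- *Integer comparison.* We have $\mathbf 1\{a>b\}=\mathrm{ReLU}(a-b)-\mathrm{ReLU}(a-b-1)$. Equality tests follow.
- *Division by a fixed integer $b\in[N+1]$.* A keyed sum with keys $bp_j$, queries $p_i$ and values $1$ gives $\mathbf 1\{b\mid p_i\}$. Its prefix sum is $\lfloor p_i/b\rfloor+1$. Fetching then gives the quotient and remainder of any integer in $[0,N]$.

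When a step concerns only an initial range of addresses, we multiply its operands and results by the indicator of that range. The other tokens then have bounded values and integer keys, and contribute zero to sums. We leave this implicit. A $q\times q$ matrix is stored in one register, with entry $(a,b)$ at address $aq+b$ for $0\le a,b<q$.

### B.2 Reciprocals and logarithms

For an integer $n\ge1$ define
$$\mathrm{Inv}_n(a)=\frac1n\sum_{|j|\le n^2}e^{j/n}\exp(-ae^{j/n}),\qquad \mathrm{Log}_n(a)=\frac1n\sum_{|j|\le n^2}\big(\exp(-e^{j/n})-\exp(-ae^{j/n})\big).$$

**Lemma 6.** *For $a\ge1$, we have $|\mathrm{Inv}_n(a)-1/a|\le3e^{-n}$ and $|\mathrm{Log}_n(a)-\log a|\le3ae^{-n}$.*

*Proof.* The entire function $h(\tau)=\exp(\tau-ae^\tau)$ has integral $1/a$ over $\mathbb R$. It decays uniformly at both ends of the strip $|\mathrm{Im}\,\tau|\le\pi/3$, and $|h|$ has integral $2/a$ along each boundary line. Shifting the contour gives $|\int h(\tau)e^{-i\omega\tau}d\tau|\le2e^{-|\omega|}$. By Poisson summation,
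$$\Big|\frac1n\sum_{j\in\mathbb Z}h(j/n)-\frac1a\Big|\le4\sum_{j\ge1}e^{-2\pi jn}\le e^{-n}.$$
The terms with $j<-n^2$ total at most $\int_{-\infty}^{-n}e^\tau d\tau=e^{-n}$. Those with $j>n^2$ total at most $\int_n^\infty\exp(\tau-e^\tau)d\tau\le e^{-n}$. This proves the first bound. The second follows from $\mathrm{Log}_n(a)=\int_1^a\mathrm{Inv}_n$. ∎

A program can apply either function to $p$ stored numbers in $C$ instructions, using $p(2n^2+1)$ tokens. Each token divides its address by $2n^2+1$ to select a number and an index $j$. It fetches the number and evaluates one summand. A keyed sum collects the results.

### B.3 Matrix powers

**Lemma 7 (Powering).** *Let $k\ge2$ and $m\ge1$ be integers, $H\ge1$ and $\eta\in(0,1)$. Put $n=\lceil\log(300qH^2(4kH^2)^m/\eta)\rceil$, and assume*
$$N\ge\max\{k(2q)^{k+1},\;4q^2(2n^2+1)\}.\tag{7}$$
*There is a program of width $2$, with at most $Cm$ instructions and $C$ working registers, with the following property. Given a stored $q\times q$ matrix $M$ with $\|M^j\|\le H$ for $0\le j\le k^m$, it stores a matrix within $\eta$ of $M^{k^m}$ in operator norm. Its coefficients, values and exponentials are at most $(NH^ke^n)^C$.*

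*Proof.* We describe one stage, applied to a matrix $X$ with entries in $[-2H,2H]$. Put $Q=2q$ and $P=Q^{k+1}$.

*Step 1: positive entries.* By index arithmetic and a fetch, store
$$Y=\begin{pmatrix}X&0\\0&X\end{pmatrix}+3H\,\mathbf 1\mathbf 1^\top.$$
Its entries lie in $[H,5H]$.

*Step 2: logarithms.* Store $\Lambda_{ab}=\mathrm{Log}_n(Y_{ab})$, and write $\tilde Y_{ab}=e^{\Lambda_{ab}}$. Since $15He^{-n}\le1$, Lemma 6 gives
$$|\tilde Y_{ab}-Y_{ab}|\le6Y_{ab}^2e^{-n}\le150H^2e^{-n}.$$
The matrix $\tilde Y$ has the block form $\begin{pmatrix}Y_+&Y_-\\Y_-&Y_+\end{pmatrix}$. Hence $\tilde X=Y_+-Y_-$ satisfies
$$\|\tilde X-X\|\le\varrho:=300qH^2e^{-n}.$$
On matrices of this block form, taking the difference of the two upper blocks is multiplicative. The difference of the upper blocks of $\tilde Y^k$ is therefore $\tilde X^k$.

*Step 3: paths.* Identify $w\in\{0,\dots,P-1\}$ with the path given by its base-$Q$ digits $w_0,\dots,w_k$. For $0\le\tau<k$, the token at address $\tau P+w$ recovers $\tau$ and $w$ by division, and computes $Q^\tau=\exp(\tau\log Q)$.

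Apply a keyed sum with key $\tau P^2+wQ^\tau$, query $\tau P^2+w$ and value $1$. Because $wQ^\tau<P^2$, only tokens with the same $\tau$ can match. The result is $\mathbf 1\{Q^\tau\mid w\}$. Its prefix sum $\sigma$ satisfies
$$\sigma(\tau P+w)-\sigma(\tau P)=\lfloor w/Q^\tau\rfloor.$$
One fetch and two divisions by $Q$ thus give $w_\tau$ and $w_{\tau+1}$. The token then fetches $\Lambda_{w_\tau w_{\tau+1}}$.

*Step 4: summation.* A keyed sum with key $w$ places $\sum_{\tau<k}\Lambda_{w_\tau w_{\tau+1}}$ at address $w$. That token exponentiates the sum and computes the key $w_0Q+w_k$, using the fixed divisors $Q$ and $Q^k$. By (3), another keyed sum stores $\tilde Y^k$. Two fetches and a subtraction store $\tilde X^k$.

Condition (7) provides enough tokens for these steps. Starting from $X_0=M$, repeat the stage $m$ times in the same registers, so that $X_{j+1}=\tilde X_j^k$.

*Error.* Let $\Delta_j=\|X_j-M^{k^j}\|$. We show by induction that $\Delta_j+\varrho\le(4kH^2)^j\varrho$ for $j\le m$. The right side is at most $\eta$ by the choice of $n$, and the case $j=0$ is clear.

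Suppose the bound holds for some $j<m$. Then $X_j$ has entries in $[-2H,2H]$, and $kH(\Delta_j+\varrho)\le1$. Expand the $k$-th power of $\tilde X_j=M^{k^j}+(\tilde X_j-M^{k^j})$. A term with $i$ error factors contains at most $i+1$ powers of $M$, each of norm at most $H$. Thus
$$\Delta_{j+1}\le H\big((1+H(\Delta_j+\varrho))^k-1\big)\le2kH^2(\Delta_j+\varrho),$$
which completes the induction.

*Magnitudes.* Keys and index coefficients are at most $N^C$. The quadrature involves values at most $(NHe^n)^C$. The path sums are at most $N(15H)^k$, and $2^k\le N$. ∎

## Appendix C. Construction of Transformers

### C.1 Overview of the construction

In C.2–C.4, fix an integer $k\ge2$ with
$$N\ge(kr)^{C_0k},\tag{8}$$
where $C_0$ is a sufficiently large absolute constant. We give two token programs of width $2$, a *Richardson version* and a *determinant version*. Each computes $\tilde f$ to within $\epsilon/2$. Section C.5 treats prompts that need not satisfy (8).

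### C.2 Read-in phase

The token at address $ar+b$ extracts the base-$(2J+1)$ digits of $a$ and $b$, one at a time. It stores $u_a+u_b$ in $d$ registers and accumulates $\|u_a\|^2+\|u_b\|^2$ in one more. The exponent
$$-2\|x_j\|^2+2\langle u_a+u_b,x_j\rangle-\|u_a\|^2-\|u_b\|^2$$
is then bilinear in the registers of this token and token $j$. It equals $-\|x_j-u_a\|^2-\|x_j-u_b\|^2\le0$. One instruction (I2), with $J_i=[N]$ and value $N^{-1}(2/(\pi g^2))^{d/2}c_j$, stores $G_{ab}$.

Reusing these registers, the token at address $a<r$ stores $u_a$ and $\|u_a\|^2$. With exponent $-\|x_j-u_a\|^2$, it computes $\mathbf b_a$ from $J_i=[N]$ and $\varphi_a$ from $J_i=\{N+1\}$.

This phase uses at most $Cd$ instructions and $d+C$ working registers. All magnitudes are at most $N^C$.

### C.3 Iteration phase

**Richardson version.** Assemble the matrix $M$ of Lemma 3 by comparisons and fetches. Apply Lemma 7 with
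$$q=r+1,\qquad H=3,\qquad m=\lceil\log_k(3\ell/\lambda_0)\rceil,\qquad\eta=\lambda_0\epsilon/8.$$
Here $(4kH^2)^m\le k^{7m}\le(3k\ell/\lambda_0)^7$. Since $\ell\le r$, we get $e^n\le(kr/(\lambda_0\epsilon))^C$ and $n\le Ckr$. Thus (8) implies (7), and all magnitudes are at most $(N/(\lambda_0\epsilon))^C$.

**Determinant version.** Put $m=\lceil\log_kr\rceil$ and $\nu=k^m+1$, so that $r<\nu\le kr+1$. Extend
$$A_0=I+G/\lambda_0,\qquad A_1=A_0+\mathbf b\varphi^\top/\lambda_0$$
to size $\nu\times\nu$ by an identity block. Both have norm at most $5/\lambda_0$. Write $\mathcal D_i=\det A_i$. Positivity of $G$ and the matrix determinant lemma give
$$\mathcal D_0\ge1,\qquad\tilde f=\mathcal D_1/\mathcal D_0-1.\tag{9}$$

For each $A\in\{A_0,A_1\}$, assemble $A$ and the matrix $M_A$ of (6) by divisions, comparisons, fetches and products. The entries of $M_A$ are at most $5/\lambda_0$ in absolute value. Hence
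$$H=(5\nu^2/\lambda_0)^\nu$$
bounds $\|M_A^j\|$ for $j\le\nu-1$. It also bounds $|\det A|$ and the Frobenius norm of $A$.

Apply Lemma 7 to $M_A$ with $q=\nu^2$ and $\eta=\epsilon/(10H^2)$. Since $\log(1/(\lambda_0\epsilon))\le\ell\le r$, both $\log H$ and $n$ are at most $(kr)^C$. Thus (8) again implies (7), and all magnitudes are at most $N^C\exp((kr)^C)$.

Multiply the first row of the resulting matrix by the vector of entries of $A$, and then by $(-1)^{\nu-1}$. By Bird's theorem, this gives numbers $\hat{\mathcal D}_i$ with $|\hat{\mathcal D}_i-\mathcal D_i|\le H\eta$.

### C.4 Read-out phase

The Richardson version computes $\varphi^\top\mathbf u/\lambda_0$ with a fetch, a product and a sum. By Lemma 3, this is within $\epsilon/2$ of $\tilde f$.

The determinant version computes
$$\hat{\mathcal D}_1\cdot\mathrm{Inv}_n(\max\{\hat{\mathcal D}_0,1\})-1,$$
with $n$ as in C.3, so that $3e^{-n}\le\eta$. The function $1/a$ is $1$-Lipschitz on $[1,\infty)$. By Lemma 6, the second factor is therefore within $\eta+H\eta\le2H\eta$ of $1/\mathcal D_0$. Since $|\hat{\mathcal D}_1|\le2H$, equation (9) bounds the error by
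$$4H^2\eta+H\eta\le5H^2\eta=\epsilon/2.$$

In both versions the result is broadcast and written to coordinate $d+1$. This phase takes at most $C$ instructions and preserves the magnitude bounds of C.3.

### C.5 Constructions for arbitrary prompt length

**Repeated squaring.** Let $M$ be the $(N+1)\times(N+1)$ matrix of Lemma 3 for the triple $(\bar K,\bar y,\bar{\mathbf k})$. We store its $i$-th row in $N+1$ registers of token $i$, as follows.

First, token $i$ computes the basis vector $\mathbf e_i\in\mathbb R^{N+1}$ from
$$(\mathbf e_i)_j=\mathrm{ReLU}(i-j+1)-2\,\mathrm{ReLU}(i-j)+\mathrm{ReLU}(i-j-1).$$
One instruction (I2) gives $\mathbf h_i=N^{-1}\sum_{j\le N}\mathcal K(x_i,x_j)\mathbf e_j$. Its entries lie in $[0,1]$, so replacing it by $\mathrm{ReLU}(\mathbf h_i-t_i\mathbf 1)$ erases it only at the test token. Row $i$ of $M$ is then
$$(1-\lambda_0/3)\mathbf e_i-\mathbf h_i/3+(\lambda_0/3)(y_i/\sqrt N+t_i)\mathbf e_{N+1}.$$

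Given rows $X_i$, two instructions (I2) compute the new rows
$$X_i'=\gamma^{-1}\sum_{j\in[N+1]}\big(e^{\gamma\langle X_i,\mathbf e_j\rangle}-1\big)X_j.$$
If $\|X\|\le4$ and $\gamma\le1/4$, the bound $|(e^{\gamma a}-1)/\gamma-a|\le\gamma a^2$ gives $\|X'-X^2\|\le64(N+1)\gamma$.

Repeat this $m=\lceil\log_2(3\ell/\lambda_0)\rceil$ times, with $\eta=\lambda_0\epsilon/8$ and $\gamma=\eta7^{-m}/(64(N+1))$. Let $\Delta_j$ be the distance of the $j$-th matrix from $M^{2^j}$. As long as $\Delta_j\le1$, we have $\Delta_{j+1}\le7\Delta_j+\eta7^{-m}$. Hence $\Delta_j\le\eta$ for all $j\le m$.

A final Gaussian sum over $[N]$ at the test token gives $\bar{\mathbf k}^\top\mathbf u/\lambda_0$. By Lemma 3, this is within $\epsilon/2$ of $f^*$. The program has at most $Cm$ instructions, width $CN$ and $d+CN$ registers, and its values are uniformly bounded on admissible prompts.

**Heavy-ball iteration.** Here we give the transformer directly, with $D=d+11$. Name three of the zero coordinates $w,\pi,o$, and let $\Theta=6N/(\lambda_0^2\epsilon)$.

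Each token $i\ge1$ sees $\{0\}\cup[N]$, and token $0$ sees only itself. Use the bilinear score
$$\langle x_i,x_j\rangle-\tfrac12\|x_i\|^2c_j-\tfrac12c_i\|x_j\|^2+s_j\log\Theta$$
and the value $\Theta w_j/N$, written to $o$. By (2),
$$o_i=\frac{E_i}N\sum_{j\le N}\mathcal K(x_i,x_j)w_j,\qquad E_i=\frac\Theta{\Theta+\sum_{j\le N}\mathcal K(x_i,x_j)}\in\Big[1-\frac{\lambda_0^2\epsilon}6,1\Big].$$
With $\pi'=\rho^2\pi+\alpha(y-\lambda_0w-o)$, the MLP performs the linear update $(w,\pi,o)\leftarrow(w+\pi',\pi',0)$. This takes six hidden units.

On the example tokens, each such block is exactly one step of Lemma 4. The test token's $w$ is never read by attention. One last attention layer writes its output to coordinate $d+1$ instead of $o$. After $j$ iteration blocks, the readout is $E_{N+1}\mathbf k^\top w^{(j)}/N$.

### C.6 Analysis

**Theorem 8 (Formal version of Theorem 1).** *There are absolute constants $C,C_0$ such that the following holds. Let $\lambda_0\in(0,1]$ and $\epsilon\in(0,1)$, and define $r$ by (5). There are $\epsilon$-accurate single-head transformers with each of the following specifications.*

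*(i) If $k\ge2$ is an integer and $N\ge(kr)^{C_0k}$: MLP width $2$, $D\le2d+C$, and depth at most*
$$L=C\big(d+\log_k(3\ell/\lambda_0)\big).$$
*The weights are at most $(N/(\lambda_0\epsilon))^{CL}$.*

*(ii) Under the same hypothesis: MLP width $2$, $D\le2d+C$, and depth at most*
$$C(d+\log_kr).$$
*The weights are at most $\exp((kr)^C\log N)$.*

*(iii) For every $N$: MLP width at most $CN$, $D\le d+CN$, and depth at most $C\log(3\ell/\lambda_0)$.*

*(iv) For every $N$: MLP width $6$, $D=d+11$, and depth $1+\lceil2\lambda_0^{-1/2}\log(32\lambda_0^{-3/2}/\epsilon)\rceil$.*

*Proof.* For (i) and (ii), apply Lemma 5 with tolerance $\epsilon/4$ to the programs of C.2–C.4. Each has at most $C(d+m)$ instructions, and C.3 bounds its magnitudes. The reduction to $r$ features contributes error $\epsilon/4$, the program $\epsilon/2$, and the simulation $\epsilon/4$.

For (iii), apply Lemma 5 with tolerance $\epsilon/2$ to the first construction in C.5. Part (iv) follows from the second construction and Lemma 4. ∎

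*Proof of Theorem 1.* For (a), we have $\ell\le\log16+2a\log N$, so $r\le(\log N)^{2d}$ for large $N$. Take $k=\lfloor\sqrt{\log N}\rfloor$. Then $C_0k\log(kr)=o(\log N)$, so (8) holds for large $N$, and $\log_kr\le5d$. Part (ii) gives the claimed size and weights. If $\lambda_0$ is fixed, then also $\log_k(3\ell/\lambda_0)\le3$ for large $N$. Part (i) then gives the same size with polynomial weights.

For (b), use (i) with $k=2$ when $N\ge(2r)^{2C_0}$. Otherwise $N$ is bounded by a polynomial in $\ell$, because $r=O(\ell^d)$, and we use (iii). In both cases the depth is $O(\log\ell)$.

Part (c) is (iv). ∎
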